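# The Optimal Distance and Threshold for Graph-Based K-Sample Tests in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many $K$-sample tests first reduce the data to a graph in which two observations are connected if their distance is below a threshold. We determine the largest asymptotic power attainable over all distances, all thresholds and all tests based on such a graph, when the sample size $n$ is of smaller order than the dimension $p$. Power is averaged over local alternatives with a random direction. For mean shifts of standard normal data, and more generally for exponential tilts of iid coordinates, no such graph has efficiency above $2/\pi$. The angular distance between score vectors, cut at its median, attains this value. For dense covariance shifts of standard normal data, with $p$ polynomial in $n$, the optimal efficiency is about $0.652$, and the optimal rule connects about 14% of the pairs. Both results follow from one theorem, which also allows several thresholds. Under the tilts, we further obtain the exact efficiency of coordinatewise additive distances at every quantile. For normal mean shifts, the median Euclidean graph has efficiency about $0.481$, and the bound $2/\pi$ fails when $n$ is proportional to $p$.

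## 1 Introduction

Similarity graphs are a standard tool for comparing several high-dimensional samples. A graph is built from the pooled observations without using the sample labels, and the test asks whether its edges fall within samples more often than chance allows. In the maximum-of-differences (MOD) test of Lan et al. (2026), two observations are connected when their distance is at most a threshold $\tau$. The user must therefore choose a distance and a threshold. Lan et al. recommend the median Euclidean distance, and they leave the optimal distance and the use of varying thresholds as open problems.

Three lines of earlier work bear on these choices. The first analyzes particular statistics on particular graphs (Friedman and Rafsky, 1979; Chen and Friedman, 2017). Bhattacharya (2019) showed that in fixed dimension many sparse geometric graphs give edge-count tests of zero Pitman efficiency, and Chen (2026) studies how the dimension affects nearest-neighbor tests. The second line compares smooth kernels and distances in high dimensions (Zhu and Shao, 2021; Yan and Zhang, 2023). Neither line bounds what another statistic could achieve on another graph.

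The third line concerns inference from few bits. The constant $2/\pi$ is classical for one-bit grouping of a normal variable (Cox, 1957; Max, 1960). Barnes et al. (2020) and Szabó et al. (2023) give lower bounds when independent pieces of data are compressed separately. In a graph, however, each observation enters $n-1$ bits, and an arbitrary distance can use these bits in a coordinated way. Mao and Zhang (2024) bound the recovery of inner products from a graph by counting bits. Counting alone does not give the sharp constant, since the normal rate–distortion function permits efficiency $3/4$ at one bit per pair.

We solve the joint optimization over distances, thresholds and tests when $n=o(p)$, for the local alternatives described in Section 2.1. The argument has three steps.

- **(I.)** The likelihood ratio is governed by an array of pair scores $Z_{ij}$. We show that the other edges at $i$ and $j$ leave the distribution of $Z_{ij}$ almost unchanged. Hence the whole graph estimates $Z_{ij}$ no better than a scalar quantizer does.
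- **(II.)** We show that this estimation bound holds with high probability, even if $o(n^2)$ arbitrary bits are added to the graph.
- **(III.)** We convert it into a bound on the power of every test, and attain that bound with a permutation edge-count test.

Step (I) is in the spirit of the gap-Hamming inequality of Chakrabarti and Regev (2012), and we prove it with the coupling of Marton (1986). Step (II) uses the blowing-up method of Ahlswede et al. (1976). Step (III) uses the pinning device of Montanari (2008) and Raghavendra and Tan (2012).

Section 2 states the main results. Section 3 shows that the condition $n=o(p)$ is needed, Section 4 gives numerical values, and Section 5 concludes. All proofs are in the supplementary material.

## 2 Methodology and theoretical results

### 2.1 Hypothesis Test

Let $X_1,\dots,X_n$ be the pooled observations from $K$ samples, with $K$ fixed. They take values in a standard Borel space that may depend on $n$. We test $H_0:F_1=\cdots=F_K$ at level $\alpha\in(0,1)$. Throughout, $g$ is a standard normal variable, $\phi$ and $\Phi$ are its density and distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$.

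Each sample has a score, and $c_i$ denotes the score of the sample containing $X_i$. The scores are uniformly bounded and satisfy
$$\sum_{i=1}^n c_i=0,\qquad \frac1n\sum_{i=1}^n c_i^2\to\sqrt2\,\sigma>0 .$$
We fix a null law $P$ under which the $X_i$ are iid. Under the alternative $Q$, a direction is first drawn at random. The $X_i$ are then independent, with laws determined by that direction and by $c_i$. Unmarked expectations refer to $P$.

**Example I: mean and distribution shifts.** Under $P$, an observation has $p$ iid coordinates with a fixed law $P_0$. Let $a$ be a fixed function with mean 0 and variance 1 under $P_0$, such that $\Lambda(\theta)=\log\int e^{\theta a}dP_0$ is finite near 0. Draw independent uniform signs $\epsilon_1,\dots,\epsilon_p$. Under $Q$, the coordinates are independent given the signs, and coordinate $l$ of $X_i$ has $P_0$-density
$$e^{\theta a-\Lambda(\theta)},\qquad \theta=\epsilon_l\,c_i\,n^{-1/2}p^{-1/4}.$$
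The *normal mean shift* is the case $P_0=N(0,1)$ and $a(x)=x$. For two samples with means $\mu_1,\mu_2$, it has $\sigma=\lim n_1n_2\|\mu_1-\mu_2\|_2^2/(n\sqrt{2p})$.

**Example II: covariance shift.** Under $P$, $X_i\sim N(0,I_p)$. Let $B$ be a symmetric matrix with independent centered normal entries, of variance $1/p$ above the diagonal and $2/p$ on it, conditioned to have operator norm at most 3. Under $Q$, given $B$,
$$X_i\sim N\big(0,\ I_p+2^{1/4}c_in^{-1/2}B\big).$$

A *$J$-level graph* is an array $G=(G_{ij})_{i<j}$ with entries in a set of fixed size $J$. It is a measurable function of the pooled data and is equivariant under permutations of the observations, so it does not use the labels. We call $G$ *pairwise* if there are symmetric measurable functions $b=b_n$, with values in the same set, such that
$$P\{G_{12}\ne b(X_1,X_2)\}\to0 .$$
The rule $b$ is otherwise arbitrary and may depend on $P$ and $Q$. Any distance with $J-1$ deterministic thresholds gives a pairwise $J$-level graph.

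Let $\beta_n(G)$ be the largest power under $Q$ among level-$\alpha$ tests of $H_0$ that use only $G$ and the labels. We say that $G$ has *efficiency* $q$ if
$$\beta_n(G)\to\Phi(\sigma\sqrt q-z_\alpha).$$

### 2.2 Power Envelope of Pairwise Graphs

For a symmetric kernel $z=z_n$, write $Z_{ij}=z(X_i,X_j)$. For any array $T$, put
$$S(T)=\frac1n\sum_{i<j}c_ic_jT_{ij}.$$
We use the following conditions.

- **(C1)** Under $P$, $(Z_{ij})_{1\le i<j\le4}$ converges in distribution to six independent copies of a continuous variable $\zeta$ with mean 0 and variance 1, and $EZ_{12}^2\to1$.
- **(C2)** The likelihood ratio $L=dQ/dP$ exists and $\limsup EL^2\le e^{\sigma^2}$. Under $Q$, $S(Z)\to N(\sigma^2,\sigma^2)$ in distribution.
- **(C3)** For each $D>0$ there is a sequence $\varepsilon_n\to0$ with the following property. Let $Y=y(X_1)$ and $Y'=y'(X_2)$ each take at most $e^{Dn}$ values. Then, on an enlarged probability space, there is a variable $Z^*$ with the law of $Z_{12}$, independent of $(Y,Y')$, such that $E(Z_{12}-Z^*)^2\le\varepsilon_n$.

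Conditions (C1) and (C2) imply that $S(Z)$ is the efficient statistic and that the raw data have efficiency 1. Condition (C3) says that separate messages of $O(n)$ bits about two observations reveal almost nothing about their pair score. Define
$$q_J=1-\min_{m_1,\dots,m_J\in\mathbb R}E\min_{r\le J}(\zeta-m_r)^2 .\tag{1}$$

**Theorem 1.** *Assume (C1)–(C3).*

*(i) Every pairwise $J$-level graph satisfies*
$$\limsup_{n\to\infty}\beta_n(G)\le\Phi(\sigma\sqrt{q_J}-z_\alpha).$$

*(ii) Let $m_1,\dots,m_J$ attain the minimum in (1), and let $G_{ij}$ be the one nearest to $Z_{ij}$. This graph has efficiency $q_J$. The permutation test that rejects for large $S(G)$ attains the bound in (i).*

The next theorem verifies the conditions.

**Theorem 2.** *Let $n,p\to\infty$.*

*(i) In Example I, let $z(x,y)=p^{-1/2}\sum_l a(x_l)a(y_l)$. Then (C1) and (C2) hold with $\zeta=g$, and (C3) holds if $n=o(p)$. In that case the largest efficiency of a pairwise two-level graph is $2/\pi$, attained by $I\{\sum_l a(X_{il})a(X_{jl})>0\}$.*

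*(ii) In Example II, assume that $n=o(p)$ and $p\le n^{C}$ for some constant $C$. Let $z(x,y)=\operatorname{tr}\{(xx^\top-I_p)(yy^\top-I_p)\}/(\sqrt2p)$. Then (C1)–(C3) hold with $\zeta=(g^2-1)/\sqrt2$. The largest efficiency of a pairwise two-level graph is*
$$\max_{t>0}\frac{2t^2\phi(t)^2}{\rho_t(1-\rho_t)},\qquad \rho_t=2\{1-\Phi(t)\}.$$
*It is attained by $I(|X_i^\top X_j|>t\sqrt p)$ at a maximizing $t$.*

For the normal mean shift, the optimal graph connects two observations when the angle between them is acute. The resulting test is rotation invariant, so its power is the same in every direction. Worst-case power never exceeds average power. Hence, when $n=o(p)$, $\Phi(\sigma\sqrt{2/\pi}-z_\alpha)$ is also the limiting maximin power over directions, optimized over all distances, thresholds and tests.

**Remark 1.** The attaining test uses the scores $c_i$ only up to a common factor. For $K=2$, it therefore needs no knowledge of them. For $K>2$, the envelope is attained separately for each contrast.

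**Remark 2.** The allowance of $o(n^2)$ altered edges makes the class of pairwise graphs wide. It contains the $k$-nearest-neighbor graph of any distance $d$, for any $k$, provided that $d(x,X_2)$ has a continuous distribution function $F_x$ for each $x$. Indeed, the normalized rank of $X_j$ as seen from $X_i$ is $F_{X_i}\{d(X_i,X_j)\}+o_p(1)$, and the leading term is uniform. Any graph with $o(n^2)$ edges is within $o(n^2)$ edits of the empty graph, for which $J=1$ and $q_1=0$. Under (C1)–(C3), every test based only on such a graph has limiting power at most $\alpha$. This includes the $k$-minimum spanning tree with $k=o(n)$.

### 2.3 Tuning Parameter Selection

We next consider additive dissimilarities $d(x,y)=\sum_l\psi(x_l,y_l)$, where $\psi$ is fixed, symmetric and square integrable under $P_0\times P_0$. For normal data, this covers the graphs of all $L_s$ distances with $s<\infty$. Write the Hoeffding decomposition as
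$$\psi(x,y)=\psi_0+\psi_1(x)+\psi_1(y)+\psi_2(x,y),$$
and assume that $s_2^2=E\psi_2^2>0$. Define
$$\kappa^2=\frac{2E\psi_1^2}{s_2^2},\qquad r=\frac{E\{\psi_2(x,y)a(x)a(y)\}}{s_2},\qquad h(x)=\frac{\phi(x)^2}{\Phi(x)\{1-\Phi(x)\}} .$$
Let $G^\xi$ connect the pairs whose dissimilarity is at most the empirical $\xi$-quantile of all $d(X_i,X_j)$, for a fixed $\xi\in(0,1)$. Put
$$\Theta=\sqrt{1+\kappa^2}\,\Phi^{-1}(\xi)+\kappa g .$$

**Theorem 3.** *(i) In Example I with $n=o(p)$, the graph $G^\xi$ has efficiency $r^2Eh(\Theta)$. If $r\neq0$, this is strictly decreasing in $|\xi-1/2|$.*

*(ii) In Example II, under the assumptions of Theorem 2(ii), the Euclidean graph $G^\xi$ has efficiency $E\{\Theta^2h(\Theta)\}/2$, with $\kappa=1$.*

Thus, in Example I, the median is the best quantile for every additive distance with $r\ne0$, whichever statistic is to be optimized. A distance loses efficiency in two ways. The factor $r^2$ measures its alignment with the pair score. The spread $\kappa g$ arises because outlying observations shift all of their distances together.

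**Remark 3.** Lan et al. (2026, Section 2.3) arrive at the median by maximizing $h\{\Phi^{-1}(\xi)\}$, which is the case $\kappa=0$ of our formula. They treat the covariance of two edges with a common endpoint as $O(1/p)$. For normal data and the Euclidean distance, however, two such squared distances have correlation $1/4$. At the median, the covariance of the edges therefore tends to $\arcsin(1/4)/(2\pi)$. Theorem 3 confirms their choice for mean shifts with the corrected criterion.

## 3 Testing when the sample size is proportional to the dimension

When $n$ is comparable to $p$, the common neighbors of two observations carry information about their inner product. The bound in Theorem 2(i) then fails.

**Theorem 4.** *Consider the normal mean shift with $n/p\to\gamma\in(0,\infty)$, and let $G_{ij}=I(X_i^\top X_j>0)$. There is $q>2/\pi$ such that $\liminf\beta_n(G)\ge\Phi(\sigma\sqrt q-z_\alpha)$.*

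## 4 Numerical values

Table 1 evaluates the formulas of Section 2 numerically; it is not a simulation. The three- and four-level entries use the optimal quantizers of Max (1960).

**Table 1.** Efficiencies for standard normal data under the assumptions of Theorem 2, with $n=o(p)$. A dash means that the value was not evaluated.

| Graph | Mean shift | Covariance shift |
|---|---|---|
| Best pairwise graph, two levels | 0.637 | 0.652 |
| Best pairwise graph, three levels | 0.810 | – |
| Best pairwise graph, four levels | 0.883 | – |
| Euclidean, $\xi=0.5$ | 0.481 | 0.135 |
| Euclidean, $\xi=0.144$ | 0.293 | 0.182 |
| $L_1$, $\xi=0.5$ | 0.398 | – |
| Any graph with $o(n^2)$ edges | 0 | 0 |

For mean shifts, $\sigma$ is proportional to the sample size. The best two-level graph thus needs about 25% more observations than the raw data, and the median Euclidean graph needs about 44% more. For covariance shifts, the optimal rule has $t\approx1.48$ and connects about 13.8% of the pairs. Since MOD and its covariance-adjusted version are functions of the Euclidean graph, the Euclidean rows bound every level-$\alpha$ calibration of them.

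## 5 Concluding remarks

Under (C1)–(C3), designing the best distance and thresholds reduces to quantizing one scalar variable. We have not determined the optimum over pairwise graphs when $n$ is proportional to $p$, where Theorem 4 shows that the answer changes. Our bounds also do not cover dense graphs that are not pairwise, distances learned from the labels, or sparse alternatives.

## Supplementary material

Let $N=n(n-1)/2$. For arrays indexed by pairs, write $\langle T,T'\rangle=\sum_{i<j}T_{ij}T'_{ij}$ and $|T|^2=\langle T,T\rangle$. Let $\|T\|$ be the operator norm of the corresponding symmetric matrix with zero diagonal.

We use the inequality of Marton (1986). If $\mu$ is a product measure with $m$ factors, then any law $\nu$ can be coupled with $\mu$ so that the expected number of differing coordinates is at most $\{m\,\mathrm{KL}(\nu\|\mu)/2\}^{1/2}$. It implies the blowing-up lemma: if a set has $\mu$-probability bounded away from 0, then its Hamming neighborhood of radius $m^{2/3}$ has probability tending to 1.

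We permute the observations and their scores by a uniform random permutation, which is revealed to the test. By equivariance, this does not change the testing problem. Under $P$, the permutation is independent of the permuted data.

## Section S.1: Lemmas

**Lemma 1.** *Let $T$ be a random array independent of the permuted scores, with $\|T\|=o_p(n)$ and $|T|^2=O_p(N)$. Then*
$$E(e^{\mathrm iS(T)}\mid T)-\exp\{-\sigma^2|T|^2/(2N)\}\to0\quad\text{in probability.}$$

*Proof.* By a subsequence argument, we may take $T$ deterministic, with $|T|^2/N$ converging to a positive limit or to zero.

First replace the scores by iid draws $c_i'$ from their empirical distribution. The variance of the resulting quadratic form is $\sigma^2|T|^2/N+o(1)$, which settles the case of a zero limit. Otherwise we apply de Jong (1987): such a form is asymptotically normal if each row contributes a vanishing share of the variance and the kurtosis tends to 3. The row sums $\sum_jT_{ij}^2$ are at most $\|T\|^2=o(n^2)$. The fourth cumulant consists of sums over quadruple edges, adjacent double edges, triangles with one double edge, and four-cycles. Each is $O(n^{-4}\|T\|^2|T|^2)=o(1)$, so both conditions hold.

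Now obtain $c$ from $c'$ by changing a smallest possible set of entries, chosen and reassigned at random. This coupling is exchangeable, and $P(c_1\ne c_1')\to0$. Put $D_{ij}=(c_ic_j-c_i'c_j')/n$. Since the scores are centered,
$$ED_{12}^2=o(n^{-2}),\qquad E\Big(\sum_{j>1}D_{1j}\Big)^2=O(n^{-1}),\qquad E\Big(\sum_{i<j}D_{ij}\Big)^2=O(1).$$
Exchangeability then gives $ED_{12}D_{13}=O(n^{-3})$ and $ED_{12}D_{34}=O(n^{-4})$. In the expansion of $E\langle D,T\rangle^2$, the coefficients of $ED_{12}^2$, $ED_{12}D_{13}$ and $ED_{12}D_{34}$ are $O(n^2)$, $o(n^3)$ and $o(n^4)$, because $\|T\|=o(n)$. Hence $\langle D,T\rangle\to0$ in probability. ∎

We record two consequences of the conditions. If a bounded exchangeable array $M$ satisfies $EM_{12}M_{23}M_{34}M_{41}\to0$, then $E\operatorname{tr}M^4=o(n^4)$, and so $E\|M\|=o(n)$. Under (C1), $Z_{12}^2$ is uniformly integrable. Apply the preceding fact to a centered truncation of $Z$, and bound the remainder by its Frobenius norm. Together with the law of large numbers for U-statistics, this gives
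$$E\|Z\|=o(n),\qquad |Z|^2/N\to1\ \text{ in probability}.\tag{S.1}$$
By Lemma 1, $S(Z)\to N(0,\sigma^2)$ under $P$.

Next let $f_R(x)=\min(e^{x-\sigma^2/2},R)$. Expanding the square and using $E[Lf_R\{S(Z)\}]=E_Qf_R\{S(Z)\}$, we obtain from (C2) that
$$\limsup_nE[L-f_R\{S(Z)\}]^2\le E\{e^{\sigma g-\sigma^2/2}-f_R(\sigma g)\}^2 .\tag{S.2}$$
The right side tends to 0 as $R\to\infty$. Thus $L=\exp\{S(Z)-\sigma^2/2\}+o_p(1)$, and $Q$ is contiguous to $P$.

For a rule $b$, put $A_{ij}=b(X_i,X_j)$. We call $\Delta\in[0,1]$ a *local risk bound* for $b$ if, for every $D>0$,
$$\liminf_n\ \inf_{f,y,y'}E\big[Z_{12}-f\{A_{12},y(X_1),y'(X_2)\}\big]^2\ge\Delta .$$
Here $f$ is arbitrary, and $y,y'$ range over maps with at most $e^{Dn}$ values.

**Lemma 2.** *Assume (C1), and let $\Delta$ be a local risk bound for $b$. Let $T$ be any function of the data with $e^{o(n^2)}$ values, and let $M=M(A,T)$ be any array. Then, for every $\delta>0$,*
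$$P\{|Z-M|^2\le(\Delta-\delta)N\}\to0 .$$

*Proof.* We may assume $\Delta>\delta$. Fix a small $\eta>0$. Round each $Z_e$ to a fixed finite subset of some interval $[-R,R]$, so that the result $W_e$ satisfies $\limsup E(Z_e-W_e)^2\le\eta^2$.

STEP I. We first bound the expected loss. Take $e=\{1,2\}$ and condition on $X_3,\dots,X_n$. The entries of $(A,W)$ at pairs other than $e$ then reduce to a function of $X_1$ and a function of $X_2$, each with $e^{O(n)}$ values. The local risk bound is uniform over such functions, so
$$E\operatorname{var}(W_e\mid A,W_{-e})\ge(\sqrt\Delta-\eta)^2-o(1).$$
The same holds for every pair, by exchangeability.

Order the pairs. The chain rule for mutual information gives
$$\sum_eI(W_e;T\mid A,W_{<e})\le H(T)=o(N).$$
By Pinsker's inequality, adding $T$ to the conditioning reduces $E\operatorname{var}(W_e\mid A,W_{<e})$ by at most $2R^2I(W_e;T\mid A,W_{<e})$. Since conditioning reduces expected variance,
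$$\frac{E|W-M|^2}{N}\ge\frac1N\sum_eE\operatorname{var}(W_e\mid A,T,W_{<e})\ge(\sqrt\Delta-\eta)^2-o(1).\tag{S.3}$$
This holds for every choice of $T$ and $M$ as in the lemma.

STEP II. Suppose that the probability in the lemma stays bounded away from 0 along a subsequence. For sufficiently small $\eta$, Markov's inequality shows that the event
$$\mathcal E=\{|W-M|^2\le(\Delta-\delta/2)N\}$$
also has probability bounded away from 0. Clipping $M$ to $[-R,R]$ only enlarges $\mathcal E$, so we assume that this has been done.

By the blowing-up lemma, with probability tending to 1 the sample differs from a point of $\mathcal E$ in at most $n^{2/3}$ observations. Such a change affects at most $n^{5/3}$ pairs. Hence, with probability tending to 1, there are a value $\tilde T$ and an array $\tilde A$, differing from $A$ in at most $n^{5/3}$ entries, such that
$$|W-M(\tilde A,\tilde T)|^2\le(\Delta-\delta/2)N+4R^2n^{5/3}.$$
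Let $T'$ record $\tilde T$ and the changed entries for the first such choice in a fixed ordering. If there is no such choice, let $T'$ take a dummy value and estimate $W$ by 0.

Then $T'$ has $e^{o(n^2)}$ values, and a function of $(A,T')$ has expected loss at most $(\Delta-\delta/2)N+o(N)$. For small $\eta$, this contradicts (S.3). ∎

**Lemma 3.** *Assume (C1) and (C2). Let $G$ be pairwise with rule $b$, and let $\Delta$ be a local risk bound for $b$. Then*
$$\limsup\beta_n(G)\le\Phi(\sigma\sqrt{1-\Delta}-z_\alpha).$$

*Proof.* STEP I. We reveal a few pair scores to make the posterior nearly uncorrelated. Round $Z_e$ to a variable $W_e$ with at most $n$ values and $|W_e|\le n^{1/8}$, such that $E(Z_e-W_e)^2\to0$. Choose $m$ uniformly from $\{0,\dots,n-1\}$, and choose $m$ pairs independently and uniformly. Let $\mathcal D$ be generated by $G$, these pairs, and the values of $W$ on them.

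For a fixed $e$, the information about $W_e$ supplied by the successive pairs adds up to at most $\log n$. Averaging over $m$ and $e$ gives
$$N^{-2}\sum_{e,e'}I(W_e;W_{e'}\mid\mathcal D)\le n^{-1}\log n .$$
Pinsker's inequality then yields $E\|\operatorname{cov}(W\mid\mathcal D)\|_F^2=O(N^2n^{-1/2}\log n)$. Put $M=E(Z\mid\mathcal D)$ and $\Sigma=\operatorname{cov}(Z\mid\mathcal D)$. Since
$$\Sigma\preceq2\operatorname{cov}(W\mid\mathcal D)+2\operatorname{cov}(Z-W\mid\mathcal D),$$
we have $\lambda_{\max}(\Sigma)=o_p(N)$.

Let $Z^1=Z$, and let $Z^2$ be a conditionally independent copy given $\mathcal D$. The conditional second moments of $\langle M,Z^s-M\rangle$ and $\langle Z^1-M,Z^2-M\rangle$ are at most $\lambda_{\max}(\Sigma)|M|^2$ and $\lambda_{\max}(\Sigma)\operatorname{tr}\Sigma$, respectively. Hence these inner products are $o_p(N)$. With $\hat q=|M|^2/N$, (S.1) gives
$$|Z^s-M|^2/N=1-\hat q+o_p(1),\qquad s=1,2 .$$

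With probability tending to 1, $G$ differs from $A$ in $o(n^2)$ entries. Given the chosen pairs, the list of these differences and the revealed values of $W$ have $e^{o(n^2)}$ possible values. Lemma 2 holds for every sequence of choices of pairs, and hence uniformly in that choice. Therefore $\hat q\le1-\Delta+o_p(1)$.

STEP II. By (S.1) and Jensen's inequality, $M$, $Z^1$ and $Z^2$ have operator norm $o_p(n)$. Take any subsequence along which $\hat q$ converges in distribution, with limit $q^*\in[0,1-\Delta]$. Lemma 1, applied to linear combinations, gives
$$\big(\hat q,S(M),S(Z^1-M),S(Z^2-M)\big)\to\big(q^*,\ \sigma\sqrt{q^*}g_0,\ \sigma\sqrt{1-q^*}g_1,\ \sigma\sqrt{1-q^*}g_2\big).$$
Here $g_0,g_1,g_2$ are independent standard normal variables, independent of $q^*$.

Let $\mathcal D'$ be generated by $\mathcal D$ and the permutation. Define $\bar f_R(x,q)=Ef_R\{x+\sigma(1-q)_+^{1/2}g\}$ and $\bar f=\bar f_R\{S(M),\hat q\}$. Then
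$$E\big(E[f_R\{S(Z)\}\mid\mathcal D']-\bar f\big)^2=E\big([f_R\{S(Z^1)\}-\bar f][f_R\{S(Z^2)\}-\bar f]\big)\to0 .$$
Also, $\bar f_R(x,q)\le e^{x-\sigma^2q/2}$ for $q\in[0,1]$.

Any $\mathcal D'$-measurable test of level $\alpha$ has power at most $k\alpha+E\{E(L\mid\mathcal D')-k\}_+$, for every $k>0$. By (S.2), with $R\to\infty$, its limiting power is therefore at most
$$k\alpha+E\big(e^{\sigma\sqrt{q^*}g_0-\sigma^2q^*/2}-k\big)_+\le k\alpha+E\big(e^{\sigma\sqrt qg-\sigma^2q/2}-k\big)_+,\qquad q=1-\Delta .$$
The inequality is Jensen's, since the first exponential can be realized as a conditional expectation of the second. For $k=e^{\sigma\sqrt qz_\alpha-\sigma^2q/2}$, the right side equals $\Phi(\sigma\sqrt q-z_\alpha)$. ∎

**Lemma 4.** *Assume (C1) and (C2), and let $M$ be a uniformly bounded equivariant array computed from $G$. Suppose that under $P$, $(Z_{ij},M_{ij})_{i<j\le4}$ converges in distribution to $(\zeta_{ij},m_{ij})_{i<j\le4}$. Suppose also that $(\zeta_{12},m_{12})$ is independent of $(\zeta_{34},m_{34})$, that $Em_{12}^2>0$, and that $Em_{12}m_{23}m_{34}m_{41}=0$. Then the permutation test that rejects for large $S(M)$ has limiting power*
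$$\Phi\big\{\sigma E(\zeta_{12}m_{12})/(Em_{12}^2)^{1/2}-z_\alpha\big\}.$$

*Proof.* Put $u=E(\zeta_{12}m_{12})$ and $v=Em_{12}^2$. Exchangeability, uniform integrability and the assumed independence give $\langle Z,M\rangle/N\to u$ and $|M|^2/N\to v$ in probability. The four-cycle condition gives $\|M\|=o_p(n)$.

By Lemma 1, $\{S(Z),S(M)\}$ is asymptotically normal under $P$, with variances $\sigma^2$ and $\sigma^2v$ and covariance $\sigma^2u$. The same lemma shows that the permutation critical value tends to $\sigma\sqrt v\,z_\alpha$ in probability under $P$, and hence under $Q$ by contiguity. By (S.2) and Le Cam's third lemma, $S(M)\to N(\sigma^2u,\sigma^2v)$ under $Q$. ∎

**Lemma 5.** *Let $X,X'$ be independent with law $P_0^p$, and assume $n=o(p)$. Let $Y=y(X)$ and $Y'=y'(X')$ each take at most $e^{Dn}$ values. There is a pair $(X^*,X'^*)$ with the law of $(X,X')$, independent of $(Y,Y')$, with the following property. For each fixed symmetric square-integrable $\chi$ with $\int\chi(x,\cdot)\,dP_0=0$ for almost every $x$,*
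$$E\Big[p^{-1/2}\sum_l\{\chi(X_l,X'_l)-\chi(X^*_l,X'^*_l)\}\Big]^2\to0,$$
*uniformly in $y$ and $y'$.*

*Proof.* For each value of $Y$, couple the conditional law of $X$ with $X^*\sim P_0^p$ by Marton's inequality. Then $X^*$ is independent of $Y$. The average Kullback–Leibler divergence equals $H(Y)\le Dn$, so
$$p^{-1}\sum_lP(X_l\ne X_l^*)\le\{Dn/(2p)\}^{1/2}\to0 .$$
Construct $X'^*$ from $X'$ in the same way, independently.

Given $(X,X^*)$, the terms $\chi(X_l,X_l')-\chi(X_l^*,X_l')$ are independent and centered. The second moment of their normalized sum is therefore
$$p^{-1}\sum_lE\big[\{\chi(X_l,X'_l)-\chi(X^*_l,X'_l)\}^2I(X_l\ne X_l^*)\big].$$
Both $(X_l,X_l')$ and $(X_l^*,X_l')$ have law $P_0\times P_0$, so this tends to 0 by uniform integrability. Since $X^*$ is independent of $(X',X'^*)$, the same argument allows us to replace $X'$ by $X'^*$. ∎

## Section S.2: Proof of Theorems

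### S.2.1 Proof of Theorem 1

(i) Given $(Y,Y')$, an estimator $f(A_{12},Y,Y')$ takes at most $J$ values. With $Z^*$ as in (C3), independence gives
$$E\{Z^*-f(A_{12},Y,Y')\}^2\ge\inf_{m_1,\dots,m_J}E\min_r(Z_{12}-m_r)^2 .$$
By (C1), $Z_{12}\to\zeta$ in the quadratic Wasserstein distance, so the right side tends to $1-q_J$. Replacing $Z^*$ by $Z_{12}$ changes the root mean squared error by at most $\varepsilon_n^{1/2}$. Thus $1-q_J$ is a local risk bound for every $J$-level rule, and Lemma 3 applies.

(ii) The case $J=1$ is trivial. For $J\ge2$, each optimal $m_r$ is the conditional mean of $\zeta$ on its cell, and the cell boundaries have probability zero. The quantized variable $m$ therefore satisfies $Em=0$ and $E\zeta m=Em^2=q_J>0$. By (C1), Lemma 4 applies with $M=G$. ∎

### S.2.2 Proof of Theorem 2

**(i)** Condition (C1) follows from the multivariate central limit theorem. Condition (C3) is Lemma 5 with $\chi(x,y)=a(x)a(y)$.

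For (C2), put $\theta_i=c_in^{-1/2}p^{-1/4}$. The $p$ columns of the data are iid under both $P$ and $Q$. Hence $EL^2=(Ee^\Xi)^p$, where, for independent signs $\epsilon,\epsilon'$,
$$\Xi=\sum_i\{\Lambda(\epsilon\theta_i+\epsilon'\theta_i)-\Lambda(\epsilon\theta_i)-\Lambda(\epsilon'\theta_i)\}.$$
Taylor expansion gives $\Xi=\epsilon\epsilon'\{\sqrt2\sigma+o(1)\}p^{-1/2}$. The quadratic and cubic terms have mean zero, so $E\Xi=O(\sum_i\theta_i^4)=o(1/p)$. Thus $Ee^\Xi=1+\{\sigma^2+o(1)\}/p$, and $EL^2\to e^{\sigma^2}$.

Next, $S(Z)$ is the sum of the iid variables
$$\Gamma_l=n^{-1}p^{-1/2}\sum_{i<j}c_ic_ja(X_{il})a(X_{jl}).$$
Under $Q$, given $\epsilon_l$, the $a(X_{il})$ are independent. They have means $\epsilon_l\theta_i\{1+o(1)\}$, variances $1+o(1)$ and bounded moments of each fixed order. The conditional mean of $\Gamma_l$ is therefore $\{\sigma^2+o(1)\}/p$. Its quadratic part has variance $\{\sigma^2+o(1)\}/p$, its linear part has variance $O(p^{-3/2})$, and $E_Q\Gamma_l^4=O(p^{-2})$. Lyapunov's theorem gives (C2).

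Finally, the optimal two-level quantizer of $g$ is its sign, and $q_2=2/\pi$.

**(ii)** With $w=x^\top y/\sqrt p$, we have
$$z(x,y)=\frac{w^2-1}{\sqrt2}-\frac{\|x\|_2^2+\|y\|_2^2-2p}{\sqrt2p},$$
and the last term tends to 0 in $L^2$. The moments of $w$ are bounded. Hence (C1) follows from the central limit theorem, and (C3) follows from Lemma 5 with $\chi(x,y)=xy$. We verify (C2) in two steps.

STEP I. For symmetric matrices $D,D'$ of norm below 1, the densities of $N(0,I_p+D)$ and $N(0,I_p+D')$ relative to $N(0,I_p)$ have inner product $\det(I_p-DD')^{-1/2}$. With $B'$ an independent copy of $B$, it follows that
$$EL^2=E\exp\Big[\sum_{m\ge1}a_m\operatorname{tr}\{(BB')^m\}\Big],\qquad a_m=\frac1{2m}\sum_i\Big(\frac{\sqrt2c_i^2}{n}\Big)^m .$$
Here $a_1\to\sigma$ and $a_m\le C_1^mn^{1-m}$. Let $\Omega$ be the part of the exponent with $m\ge2$.

On the convex set where both operator norms are at most 3, $\Omega$ is $O(\sqrt p/n)$-Lipschitz in the Frobenius norm. The law of $(B,B')$ is strongly log-concave with parameter $p/2$. Concentration therefore gives $Ee^{s(\Omega-E\Omega)}\to1$ for each fixed $s$.

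For fixed $m$, Wick's formula gives $E\operatorname{tr}\{(BB')^m\}=O(1)$, because an alternating word has no noncrossing pairing of equal letters. The conditioning removes an event of exponentially small probability and does not affect this bound. The terms with $m>C+2$ total $O(pn^{-C-1})=o(1)$. Hence $E\Omega\to0$.

Before $B$ is conditioned, $\operatorname{tr}(BB')$ is normal given $B'$, with variance $2\operatorname{tr}(B'^2)/p$. This variance is bounded and tends to 2 in probability. So $\limsup Ee^{s\operatorname{tr}(BB')}\le e^{s^2}$ for each fixed $s$. Hölder's inequality, with the exponent on this factor decreasing to 1, yields $\limsup EL^2\le e^{\sigma^2}$.

STEP II. Under $Q$, condition on $B$ and put $D_i=2^{1/4}c_in^{-1/2}B$. Write
$$X_iX_i^\top-I_p=H_i+D_i,\qquad H_i=(I_p+D_i)^{1/2}H_i^0(I_p+D_i)^{1/2},$$
where the $H_i^0$ are iid with the null law of $X_iX_i^\top-I_p$. These matrices are isotropic in the space of symmetric matrices. Then $S(Z)$ splits into three parts.

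- The part bilinear in the $D_i$ equals $\{\sigma^2+o(1)\}\operatorname{tr}(B^2)/p$, which tends to $\sigma^2$ in probability.
- The cross part has variance $O(p^{-2}\sum_i\|n^{-1}\sum_{j\ne i}c_jD_j\|_F^2)=O(1/p)$.
- The part bilinear in the $H_i$ differs from the same expression in the $H_i^0$ by a degenerate U-statistic. Its variance is $O(1/n)$, because $\|D_i\|=O(n^{-1/2})$.

The expression in the $H_i^0$ has the null distribution of $S(Z)$, which tends to $N(0,\sigma^2)$ by (C1) and Lemma 1. This proves (C2).

An optimal two-level quantizer of $\zeta$ records whether $|g|>t$ for some $t$. Since $\operatorname{cov}\{g^2,I(|g|>t)\}=2t\phi(t)$, the stated formula follows. The graph $I(|X_i^\top X_j|>t\sqrt p)$ has the same four-vertex limit as the graph in Theorem 1(ii), so Lemma 4 applies to it. ∎

### S.2.3 Proof of Theorem 3

Put
$$V_i=\frac{\sum_l\psi_1(X_{il})}{s_2\sqrt p},\qquad U_{ij}=\frac{\sum_l\psi_2(X_{il},X_{jl})}{s_2\sqrt p}.$$
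The standardized dissimilarity is $V_i+V_j+U_{ij}$. On any fixed set of vertices, the $V_i$ converge to iid $N(0,\kappa^2/2)$ variables. Jointly, the pairs $(Z_{ij},U_{ij})$ converge to iid copies of a pair $(\zeta,u)$ with $u\sim N(0,1)$, independent of the limits of the $V_i$.

In case (i), $(\zeta,u)$ is bivariate normal with correlation $r$. In case (ii), $\zeta=(u^2-1)/\sqrt2$. Define $\lambda(x)=E\{\zeta I(u\le x)\}$, which equals $-r\phi(x)$ in case (i) and $-x\phi(x)/\sqrt2$ in case (ii). The variance of $\zeta$ explained by $I(u\le x)$ is
$$v(x)=\frac{\lambda(x)^2}{\Phi(x)\{1-\Phi(x)\}} .$$
We must show that the efficiency is $Ev(\Theta)$.

By the law of large numbers for U-statistics, the empirical quantile of the standardized dissimilarities tends to $t=\sqrt{1+\kappa^2}\,\Phi^{-1}(\xi)$. Hence $G^\xi$ is pairwise, with rule $A_{ij}=I(U_{ij}\le t-V_i-V_j)$.

STEP I. We show that $1-Ev(\Theta)$ is a local risk bound. We may add to the two messages roundings $\tilde V_1,\tilde V_2$ of $V_1,V_2$, with $O(n^2)$ values and error $o_p(1)$. The optimal estimator is a conditional expectation of $Z_{12}$, so its square is uniformly integrable. At an arbitrarily small cost, we may thus take the estimator to be bounded.

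By Lemma 5 and Wasserstein convergence, $(Z_{12},U_{12})$ is within $o(1)$ in $L^2$ of a copy $(\zeta^*,u^*)$ of $(\zeta,u)$ that is independent of the messages. This holds uniformly over the messages. Since $u^*$ has a bounded density,
$$P\{A_{12}\ne I(u^*\le t-\tilde V_1-\tilde V_2)\}\to0 .$$
The risk is therefore at least $1-Ev(t-\tilde V_1-\tilde V_2)-o(1)$, which tends to $1-Ev(\Theta)$. Lemma 3 gives the upper bound.

STEP II. The joint limit above and a conditional second-moment calculation give
$$\frac1{n-1}\sum_{j\ne i}G^\xi_{ij}=\Phi\Big(\frac{t-V_i}{\sqrt{1+\kappa^2/2}}\Big)+o_p(1).$$
Inverting this relation gives consistent estimators $\hat V_i$ computed from the graph. Put $\hat\Theta_{ij}=t-\hat V_i-\hat V_j$ and
$$M_{ij}=\omega(\hat\Theta_{ij})\,\frac{\lambda(\hat\Theta_{ij})\{G^\xi_{ij}-\Phi(\hat\Theta_{ij})\}}{\Phi(\hat\Theta_{ij})\{1-\Phi(\hat\Theta_{ij})\}},$$
where $\omega$ is a continuous compactly supported cutoff with values in $[0,1]$. Set $M_{ij}=0$ if either degree is $0$ or $n-1$.

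In the limit, the entries are independent and centered given the vertex variables. Lemma 4 therefore applies whenever $Ev(\Theta)>0$; otherwise there is nothing to prove. It gives the efficiency
$$\frac{[E\{\omega(\Theta)v(\Theta)\}]^2}{E\{\omega(\Theta)^2v(\Theta)\}},$$
which tends to $Ev(\Theta)$ as $\omega\uparrow1$.

It remains to prove the monotonicity in (i). The normal hazard rate $H=\phi/(1-\Phi)$ satisfies $H'<1$ (Sampford, 1953). Hence, for $x>0$,
$$(\log h)'(x)=-2x+H(x)-H(-x)<0 .$$
Thus $h$ is even and strictly decreasing in $|x|$. Writing $h$ as a mixture of indicators of symmetric intervals shows that $Eh(t+\kappa g)$ is strictly decreasing in $|t|$. ∎

### S.2.4 Proof of Theorem 4

Conditions (C1) and (C2) hold by Theorem 2(i). Put $s_{ij}=2G_{ij}-1$ and $T_{ij}=n^{-1/2}\sum_{k\ne i,j}s_{ik}s_{jk}$.

Condition on $X_1,\dots,X_4$. The vectors $(s_{ik}s_{jk})_{i<j\le4}$ are iid over $k>4$, and their covariance matrix tends to the identity in probability. Their means are
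$$\frac2\pi\arcsin\frac{X_i^\top X_j}{\|X_i\|_2\|X_j\|_2}=\frac2\pi\cdot\frac{Z_{ij}+o_p(1)}{\sqrt p}.$$
Hence $(Z_{ij},T_{ij})_{i<j\le4}$ converges to independent copies of $(\zeta,T)$, where $T=(2/\pi)\sqrt\gamma\,\zeta+g$ and $\zeta,g$ are independent standard normal variables.

Let $m(s,x)=E(\zeta\mid\operatorname{sign}\zeta=s,\,T=x)$. This function is continuous and strictly increasing in $x$, so
$$Em(\operatorname{sign}\zeta,T)^2>E\{E(\zeta\mid\operatorname{sign}\zeta)^2\}=2/\pi .$$
It also satisfies $m(-s,-x)=-m(s,x)$. Clipping it symmetrically at a sufficiently high level gives a bounded centered variable whose squared correlation with $\zeta$ still exceeds $2/\pi$. Apply Lemma 4 to the clipped array $m(s_{ij},T_{ij})$. ∎
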